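# Limits of Approximating Higher-Order Distances Using Polynomial Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Mahoney and She estimate $l_p$ distances in $\mathbb{R}^D$ by projecting the coordinatewise powers of the data. For additive error $\epsilon$ on the unit ball, their method stores $O(\epsilon^{-2}D^{1-2/p})$ numbers. We determine, up to logarithmic factors, how much can be gained from higher powers.

If the stored numbers are arbitrary random polynomials of degree $q\le p/2$, the optimal size for nonnegative data is $\epsilon^{-2q}D^{1-2q/p}$. For larger $q$ it is $\epsilon^{-p}$. The same holds for signed data when $q$ is odd. The lower bound allows cross terms, exact real arithmetic, exact margins, and any estimator. It rests on a family of about $D$ hard vectors in a subspace of much smaller dimension, so that a few of their sketches determine all the others.

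## 1 Introduction

This study concerns the storage needed to estimate the $l_p$ distance

$$d_{(p)}=\sum_{i=1}^D|x_i-y_i|^p,\qquad p>2,$$

from separate summaries of $x,y\in\mathbb{R}^D$. Throughout, $p$ is a fixed real number. Let $\mathcal B$ be the unit ball of $l_p$, and let $\mathcal B_+$ be its nonnegative part. Powers of vectors are taken coordinatewise, and $\log$ is the natural logarithm.

### 1.1 Random Projections of Powers

For even $p$, Li, Mahoney and She [13] (see also [12]) expand $d_{(p)}$ into two margins and the inner products $\langle x^a,y^{p-a}\rangle$, $1\le a\le p-1$. They store the margins exactly and estimate each inner product from $k$ normal random projections. On $\mathcal B$, the variance is $O(D^{1-2/p}/k)$. Hence $k=O(\epsilon^{-2}D^{1-2/p})$ gives additive error $\epsilon$.

They argue that this is optimal because of the $\Omega(D^{1-2/p})$ lower bound in [5, 16]. That bound, however, concerns relative error for all pairs, including nearly identical ones. It does not apply to the additive guarantee. This leaves open what higher powers can achieve.

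### 1.2 Polynomial Sketches

A *degree-$q$ sketch of size $k\ge1$* is a map $P=(P_1,\ldots,P_k)$ whose components are real polynomials in $D$ variables of total degree at most $q$. The coefficients depend on a random seed, but not on the data. An *estimator* $\hat d$ is a measurable function of the seed, $P(x)$ and $P(y)$. It is *$\epsilon$-accurate* on a set if, for every $x,y$ in the set,

$$\Pr\left(|\hat d-d_{(p)}|\le\epsilon\right)\ge 2/3.$$

Linear sketches have $q=1$. The projections in [13] have $q=p-1$. The definition also includes arbitrary linear sketches of the tensor powers of $x$.

### 1.3 Our Results

Put

$$\nu=\min\{2q,p\},\qquad K_q=\epsilon^{-\nu}D^{1-\nu/p}. \tag{1}$$

We assume $\epsilon\ge D^{-1/p}$. At that endpoint $K_q$ already equals $D$. Constants may depend on $p$, $q$ and the number of margins, but not on $D$ or $\epsilon$.

**Theorem 1** *Fix $p>2$ and integers $q\ge1$, $w\ge2$. There are $c,\epsilon_0>0$ such that, for $D^{-1/p}\le\epsilon\le\epsilon_0$, every degree-$q$ sketch with an $\epsilon$-accurate estimator on $\mathcal B_+$ has size*

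$$k\ge cK_q/\log D.$$

*This remains true if the estimator is also given all of $y$ and the exact margins $\sum_i x_i^a$, $a=1,\ldots,w-1$.*

**Theorem 2** *For $D^{-1/p}\le\epsilon\le1/2$, there is a linear sketch of $x^q$, of size $O(K_q\log^3D)$, with an $\epsilon$-accurate estimator on $\mathcal B_+$. If $q$ is odd, the estimator is $\epsilon$-accurate on $\mathcal B$. Each stored number needs only $O(\log D)$ bits.*

Table 1: Optimal size for nonnegative data, up to powers of $\log D$.

| | $q=1$ | $q=2$ | $q=3$ | $q\ge4$ |
|---|---|---|---|---|
| $p=4$ | $\epsilon^{-2}D^{1/2}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| $p=6$ | $\epsilon^{-2}D^{2/3}$ | $\epsilon^{-4}D^{1/3}$ | $\epsilon^{-6}$ | $\epsilon^{-6}$ |
| $p=8$ | $\epsilon^{-2}D^{3/4}$ | $\epsilon^{-4}D^{1/2}$ | $\epsilon^{-6}D^{1/4}$ | $\epsilon^{-8}$ |

The bound in [13] is the first column, although the degree used there permits the last. Each additional degree, up to $p/2$, saves a factor of $\epsilon^2D^{2/p}$.

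Theorem 1 is the main contribution. To our knowledge, no lower bound growing polynomially with $D$ was known for this problem for any $q\ge2$. Section 5 gives two more applications of the argument, to even powers on signed data and to estimating a single norm.

## 2 Two Baselines

### 2.1 Linear Sketches

Applied to $x-y$, Ganguly's sketch [8] gives relative error $\epsilon$ with $O(\epsilon^{-2}D^{1-2/p}\log D)$ numbers. Linear sketches for the $l_p$ norm need $\Omega(D^{1-2/p}\log D)$ numbers [4] and $\Omega(\epsilon^{-2}D^{1-2/p})$ numbers [15]. Both lower bounds use the fact that a linear image of a normal vector is normal. This is unavailable when $q\ge2$.

### 2.2 Unrestricted Sketches

Some restriction on real-valued sketches is necessary. Krieg, Novak and Ullrich [10] observe that one random continuous measurement can determine a vector to any prescribed accuracy with high probability.

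One may count bits instead. Andoni, Błasiok and Filtser [3] study inner products between unit vectors of $l_p$ and of its dual. They show that a one-way message needs about $\epsilon^{-p}$ bits, and that this suffices up to a logarithm. The value $\epsilon^{-p}$ in Table 1 is the distance analogue of their result.

In particular, Theorem 1 cannot follow just from bounding the information in one sketch. By Theorem 2 with large $q$, $\epsilon^{-p}\operatorname{polylog}D$ bits are enough.

## 3 The Lower Bound

We hide $n$ random angles in $n$ vectors. The $i$th vector has a spike that displays the $i$th angle, so its sketch must reveal that angle. All the vectors lie in a small subspace, on which a few values of a low-degree polynomial determine the rest. A few sketches must therefore reveal a constant fraction of all the angles.

### 3.1 A Low-Rank Matrix with a Large Diagonal

Given functions $h_1,\ldots,h_n:[r]\to[r]$, define

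$$Z_{ij}=\left|\{a\in[r]:h_i(a)=h_j(a)\}\right|,\qquad\text{so that } Z_{ii}=r.$$

This is a standard low-rank approximation to a multiple of the identity; see [1, 7]. Nearly orthogonal families are also used to hide information in lower bounds for subspace sketches [14].

**Lemma 1** *For all $n,r\ge1$, the functions can be chosen so that every $i$ satisfies*

$$\sum_{j\ne i}e^{Z_{ij}}\le24n,\qquad\text{and hence}\qquad\Big(\sum_{j\ne i}Z_{ij}^p\Big)^{1/p}\le2pn^{1/p}. \tag{2}$$

*Proof:* Draw $2n$ functions independently and uniformly. For $i\ne j$,
$$\mathrm E\,e^{Z_{ij}}=\left(1+\frac{e-1}{r}\right)^r<6.$$
Fix an outcome for which the sum over all ordered pairs $i\ne j$ is at most $24n^2$. At most $n$ rows have sum greater than $24n$. Keep $n$ of the other functions. The second inequality follows from $z^p\le(p/e)^pe^z$ and $24^{1/p}<2e$. □

### 3.2 A Few Sketches Determine All the Others

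Let $V\subseteq\mathbb{R}^n$ be spanned by the $r^2$ vectors $(1\{h_i(a)=b\})_{i\le n}$, for $a,b\in[r]$. It contains every column of $Z$ and the all-ones vector. Let $V_q$ be spanned by the coordinatewise products of $q$ vectors of $V$. Then $\dim V_q\le r^{2q}$.

**Lemma 2** *There is a set $I\subseteq[n]$ with $|I|\le r^{2q}$, depending only on $V_q$, with the following property. Suppose $x^{(1)},\ldots,x^{(n)}\in\mathbb{R}^D$ satisfy $(x^{(i)}_u)_{i\le n}\in V$ for every coordinate $u$. If $f$ is a polynomial of degree at most $q$, then*
$$(f(x^{(i)}))_{i\le n}\in V_q,$$
*and this vector is a fixed linear function of its entries in $I$.*

*Proof:* The values of a monomial form a coordinatewise product of at most $q$ vectors of $V$. Padding with the all-ones vector shows that this product is in $V_q$. For $I$, take any $\dim V_q$ coordinates such that restriction to them is injective on $V_q$. □

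### 3.3 Exact Measurements

Since the stored numbers are real, we need a substitute for counting bits. Write $\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z}$. A trigonometric polynomial of degree at most $q$ on $\mathbb{T}^n$ is a polynomial of total degree at most $q$ in the variables $\cos\theta_j,\sin\theta_j$.

**Lemma 3** *For every $q$ there is $\gamma\in(0,1)$ with the following property. Let $\theta$ be uniform on $\mathbb{T}^n$. Let the components of $\Phi:\mathbb{T}^n\to\mathbb{R}^m$ be trigonometric polynomials of degree at most $q$, where $1\le m\le n/(20\log 3n)$. Then every Borel map $g:\mathbb{R}^m\to\mathbb{R}^n$ satisfies*

$$\frac1n\sum_{i=1}^n\Pr\left(|g_i(\Phi(\theta))-\cos\theta_i|<\gamma\right)\le\frac14. \tag{3}$$

*Proof:* See Appendix A. □

### 3.4 Proof of Theorem 1

**Parameters.** With $\gamma$ from Lemma 3, put $s=2^p\epsilon/\gamma$ and $\kappa=8pws$. Choose $\epsilon_0$ so that $\kappa\le1$. Note that $\kappa\ge2w\epsilon$. Set

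$$n=\begin{cases}\lfloor D/w\rfloor,&2q<p,\\ \lfloor\kappa^{-p}\rfloor,&2q\ge p,\end{cases}\qquad r=\lceil\kappa n^{1/p}\rceil.$$

Since $D\ge\epsilon^{-p}$, we have $1\le n\le D/w$ in both cases. In the first case $\kappa n^{1/p}\ge1$, so $r\le2\kappa n^{1/p}$. In the second case $r=1$. Thus

$$n/r^{2q}=\Omega(K_q). \tag{4}$$

**The hard vectors.** Take $Z$ from Lemma 1. Index $wn$ of the coordinates by pairs $(j,l)$, with $j\in[n]$ and $0\le l<w$. For $\theta\in\mathbb{T}^n$ and $i\in[n]$, define

$$x^{(i)}_{(j,l)}=\frac sr\,Z_{ij}\left(1+\cos\Big(\theta_j+\frac{2\pi l}{w}\Big)\right), \tag{5}$$

and set the remaining coordinates to zero. These vectors satisfy the hypothesis of Lemma 2 for every $\theta$. They belong to $\mathcal B_+$, because (2) gives

$$\|x^{(i)}\|_p\le\frac{2ws}{r}\left(r+2pn^{1/p}\right)\le\frac{\kappa}{4p}+\frac12\le1.$$

Summing over $l$ cancels every nonzero frequency of absolute value less than $w$. Hence the margins of $x^{(i)}$ of orders $1,\ldots,w-1$ do not depend on $\theta$.

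**Reading an angle.** Run the estimator on $x^{(i)}$ twice, once with $y$ the basis vector at $(i,0)$ and once with $y=0$. The difference of the two true distances is

$$\phi(u)=(1-u)^p-u^p,\qquad u=s(1+\cos\theta_i)\in[0,1].$$

On $[0,1]$, we have $\phi'\le-p2^{2-p}\le-2^{3-p}$. With probability at least $1/3$, both estimates are within $\epsilon$. In that event, clipping their difference to $[-1,1]$ and inverting $\phi$ gives $u$ within $2^{p-2}\epsilon$. This gives $\cos\theta_i$ within $\gamma/4$.

**Counting measurements.** Let $\theta$ and $i$ be uniform. By averaging, fix a seed for which this procedure succeeds with probability greater than $1/4$. Define

$$\Phi(\theta)=\left(P(x^{(i)})\right)_{i\in I}.$$

This map consists of at most $kr^{2q}$ trigonometric polynomials of degree at most $q$. By Lemma 2, it determines $P(x^{(i)})$ for every $i\in[n]$. The margins and the queries $y$ do not depend on $\theta$. Therefore all $n$ estimated cosines are Borel functions of $\Phi(\theta)$, and they violate (3). It follows that

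$$kr^{2q}>\frac{n}{20\log3n}.$$

Together with (4), this proves Theorem 1. □

## 4 A Matching Algorithm

The algorithm combines exponential scaling [2], CountSketch [6], and multilevel Monte Carlo [9]. Woodruff, Xie and Zhou [17] recently combined these tools to obtain a linear sketch for the norm. We apply them to $x^q$.

### 4.1 Recovering the Scaled Vector

Let $E_1,\ldots,E_D$ be independent standard exponential variables, and put $X_i=x_iE_i^{-1/p}$. Let $\Lambda=\log D$ if $2q=p$, and $\Lambda=1$ otherwise.

**Lemma 4** *Let $0<\delta\le1$ and $\ell=\log(D/\delta)$. There is a random linear sketch of $X^q$ of size*

$$O\left((\delta^{-\nu}D^{1-\nu/p}\Lambda+\ell)\,\ell\right)$$

*that yields $\hat X$ with $\mathrm E\|\hat X-X\|_\infty^2=O(\delta^2)$ for every $x\in\mathcal B_+$. If $q$ is odd, this holds for every $x\in\mathcal B$.*

*Proof:* Let $S=\sum_j\min\{1,|X_j/\delta|^{2q}\}$ and $a_j=|x_j|/\delta$. Since $\Pr(|X_j|>z)\le|x_j|^p/z^p$, the $j$th term has mean at most

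$$\int_0^1 2qz^{2q-1}\min\{1,(a_j/z)^p\}\,dz.$$

If $2q\ne p$, this is $O(a_j^\nu)$. If $2q=p$, splitting the integral at $1/D$ bounds it by $D^{-p}+pa_j^p\log D$. Hölder's inequality now gives $\mathrm ES\le\mu$ for some $\mu=O(\delta^{-\nu}D^{1-\nu/p}\Lambda)$ independent of $x$.

The terms of $S$ are independent and lie in $[0,1]$, so $\mathrm Ee^S\le e^{2\mu}$. With $A=2p/(p-2)$, we obtain

$$\Pr(S>2\mu+A\ell)\le\delta^A.$$

Hash the coordinates of $X^q$, with random signs, into $b=\lceil8(2\mu+A\ell)\rceil$ buckets, and store the bucket sums. Estimate $X_i^q$ by its bucket sum times its sign. Given the exponentials, the error exceeds $\delta^q$ with probability at most $S/b$. To see this, use a union bound for collisions with coordinates having $|X_j|>\delta$, and Chebyshev's inequality for the rest.

Take medians over $O(\ell)$ independent hashings. Outside an event $F$ of probability at most $2\delta^A$, all $D$ errors are at most $\delta^q$.

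Apply $z\mapsto\operatorname{sign}(z)|z|^{1/q}$ to each median. Under our assumptions this map sends $X_i^q$ to $X_i$, and it turns an error $\delta^q$ into an error at most $2\delta$. Finally, clip to $[-H,H]$, where $H=\delta^{-2/(p-2)}$. Then

$$\|\hat X-X\|_\infty\le2\delta+2H\,1_F+(\|X\|_\infty-H)_+.$$

The middle term has second moment $O(H^2\delta^A)=O(\delta^2)$. Since $\Pr(\|X\|_\infty>z)\le z^{-p}$, the last term has second moment $O(H^{2-p})=O(\delta^2)$. □

### 4.2 Proof of Theorem 2

Scale $y$ by the same exponentials to get $Y$. The variable $W=\|X-Y\|_\infty$ has the law of $\|x-y\|_pE_1^{-1/p}$. Therefore

$$\mathrm EW=\Gamma(1-1/p)\|x-y\|_p,\qquad \mathrm EW^2\le4\Gamma(1-2/p).$$

Let $W_l=\|\hat X-\hat Y\|_\infty$, using Lemma 4 with $\delta=2^{-l}$, and let $W_{-1}=0$. Then $\mathrm E(W_l-W)^2=O(4^{-l})$. If two consecutive levels share their exponentials, it follows that $\mathrm E(W_l-W_{l-1})^2=O(4^{-l})$.

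For each $l=0,\ldots,L$, average $(L+1)4^{L-l}$ copies of $W_l-W_{l-1}$, with all copies independent. Add the $L+1$ averages. The sum has mean $\mathrm EW_L=\mathrm EW+O(2^{-L})$ and variance $O(4^{-L})$.

Divide the sum by $\Gamma(1-1/p)$, clip it to $[0,2]$, and raise it to the power $p$. The result $\hat d$ has mean squared error $O(4^{-L})$. For a suitable $2^L=O(1/\epsilon)$, its error is at most $\epsilon/2$ with probability at least $0.9$.

Every stored number is linear in $x^q$. Since $L=O(\log D)$, the size is

$$O\left(\log^2D\sum_{l=0}^L4^{L-l}\left(2^{l\nu}D^{1-\nu/p}\Lambda+\log D\right)\right)=O(K_q\log^3D).$$

Here the first part of the sum is geometric when $\nu>2$. When $\nu=2$, it has $L+1$ equal terms and $\Lambda=1$.

For the precision, note that $D^{O(1)}$ exponentials are used. With probability $0.99$ they all exceed $D^{-O(1)}$, and then every stored number has magnitude $D^{O(1)}$. Changing each stored number by at most $\zeta$ changes $\hat d$ by $O((L+1)\zeta^{1/q})$. Hence $O(\log D)$ bits per number suffice. □

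## 5 Discussions

### 5.1 Even Powers Do Not Help for Signed Data

Call the *odd degree* of a polynomial the largest degree of a monomial in it that is not a perfect square, or zero if there is none. For example, if $q$ is even, a linear function of $(x,x^2,\ldots,x^q)$ has odd degree at most $q-1$.

Say that a number is *stored in $B$ bits* if we keep only its cell in a partition of $\mathbb{R}$ into at most $2^B$ intervals. The partitions may depend on the seed.

**Theorem 3** *Fix $p>2$ and $q\ge1$. Suppose each of $P_1,\ldots,P_k$ has odd degree at most $q$ and is stored in $B$ bits. The total degrees are unrestricted. For $D^{-1/p}\le\epsilon\le\epsilon_0$, an $\epsilon$-accurate estimator on $\mathcal B$ requires*

$$k=\Omega\left(\frac{K_q}{B+\log D}\right).$$

*This remains true if the estimator is given $y$, the vector $(|x_1|,\ldots,|x_D|)$, and the sorted list of entries of $x$.*

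*Proof:* Use the parameters of Section 3.4 with $w=2$. For uniform $\sigma\in\{-1,1\}^n$, replace (5) by

$$x^{(i)}_{(j,l)}=(-1)^l\,\frac sr\,Z_{ij}\,\sigma_j.$$

These vectors lie in $\mathcal B$. Their absolute values and sorted lists do not depend on $\sigma$. The distance from $x^{(i)}$ to the basis vector at $(i,0)$ is a known number plus $(1-\sigma_is)^p$. Its two possible values differ by at least $2s>2\epsilon$. Thus, for some fixed seed, the $n$ stored sketches determine the signs $\sigma_i$ with average success probability at least $2/3$. By Fano's inequality, their joint entropy is at least $0.08n$ bits.

The square monomials do not depend on $\sigma$. So Lemma 2 places each vector $(P_a(x^{(i)}))_{i\le n}$ in a fixed translate of $V_q$. Its stored version is determined by the signs of at most $M=n2^B$ affine functions on a space of dimension $N\le r^{2q}$. The usual count of faces of a hyperplane arrangement gives at most

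$$\sum_{j\le N}2^j\binom Mj\le(2M+1)^N$$

possibilities. Hence $kr^{2q}\log_2(2M+1)\ge0.08n$, and (4) finishes the proof. □

Consider the main case of [13], $p=4$, with signed data and words of $O(\log D)$ bits. Up to logarithms, projections of $x$ and $x^2$ need $\epsilon^{-2}\sqrt D$ words, whatever the matrices, margins and estimator. Projections of $x^3$ need only $\epsilon^{-4}$.

### 5.2 Estimating a Single Norm

**Theorem 4** *Fix $p>2q$. There is $\epsilon_1>0$ such that, for $D^{-1/p}\le\epsilon\le\epsilon_1$, the following holds. A degree-$q$ sketch that estimates $\|x\|_p^p$ within a factor $1\pm\epsilon$, with probability at least $2/3$ for each $x\ge0$, has size*

$$k=\Omega\left(\epsilon^{-2}D^{1-2q/p}/\log D\right).$$

*Proof:* Let $n=D$ and $s=C_1\epsilon$, where $C_1\ge1$ is chosen below and $\epsilon_1=1/C_1$. Apply Lemma 1 twice, with $r=\lceil D^{1/p}\rceil$ and with $r'=\lceil sD^{1/p}\rceil$. This gives matrices $Z,Z'$ and spaces $V,V'$. For uniform $\theta\in\mathbb{T}^D$, put

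$$x^{(i)}_j=\frac1rZ_{ij}+\frac s{r'}Z'_{ij}(1+\cos\theta_j).$$

Then $x^{(i)}_i=1+s(1+\cos\theta_i)\in[1,3]$, and $0\le x^{(i)}_j\le D^{-1/p}(Z_{ij}+2Z'_{ij})$. Let $R_i=\sum_{j\ne i}(x^{(i)}_j)^p$, a sum of independent terms. The first inequality in (2) gives $C_2\ge1$, depending only on $p$, such that

$$\|x^{(i)}\|_p^p\le C_2,\qquad \operatorname{Var}(R_i)\le C_2^2/D\le C_2^2\epsilon^2.$$

Subtract the known number $\mathrm ER_i$ from the estimate of $\|x^{(i)}\|_p^p$. By Chebyshev's inequality, with probability at least $2/3-1/4>1/4$ the result is within $3C_2\epsilon$ of $(x^{(i)}_i)^p$. The $p$th root is 1-Lipschitz on $[1,\infty)$. Choosing $C_1=4C_2/\gamma$, we recover $\cos\theta_i$ with error less than $\gamma$.

Expand each $P_a(x^{(i)})$ in the two summands defining $x^{(i)}$. Terms involving only the first summand do not depend on $\theta$. As a vector indexed by $i$, every other term is a product of one vector of $V'$ and $q-1$ vectors of $V+V'$. These products span a space of dimension at most

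$$N=r'^2(r^2+r'^2)^{q-1}=O(\epsilon^2D^{2q/p}).$$

So at most $N$ of the sketches determine all $D$ of them. Fixing the seed and applying Lemma 3 gives $kN>D/(20\log3D)$. □

Since $\|x\|_p^p=\|x^q\|_{p/q}^{p/q}$, applying the sketch of [8] to $x^q$ matches Theorem 4 up to logarithms. This extends the lower bound of [15], with a logarithmic loss, from linear sketches to every degree below $p/2$. It also shows that for $2\le q<p/2$, distances are harder than norms: they cost $\epsilon^{-2q}$ in place of $\epsilon^{-2}$.

### 5.3 Remaining Gaps

Our upper and lower bounds differ by powers of $\log D$. For signed data, even $q$, and polynomials with arbitrary cross terms, we only place the optimal size between $K_q$ and $K_{q-1}$, up to logarithms. Finally, Lemma 2 requires the same polynomials to be applied to every vector, so our lower bounds do not cover adaptive measurements.

## 6 Conclusion

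Projecting powers of the data, as proposed in [13], is an essentially optimal use of polynomial measurements for nonnegative data, and for signed data at odd degrees. With suitable matrices, the single power $x^q$ achieves size $K_q$ up to logarithms. Cross terms, exact arithmetic and a fixed number of exact margins cannot improve this by more than logarithmic factors. The size $\epsilon^{-2}D^{1-2/p}$ is the limit for degree one, and for nonnegative data the polynomial dependence on $D$ disappears exactly when $q\ge p/2$.

## A Proof of Lemma 3

The proof uses the critical-point method behind quantitative Sard theorems [18]. We give it in full because all constants must be at most exponential in $n$.

Besides Sard's theorem and the area formula, we use two classical facts.

- **Bézout's bound.** A square polynomial system has at most as many nondegenerate zeros as the product of its degrees.
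- **Cartan's estimate** [11, Lecture 11]. There is an absolute constant $C_0$ with the following property. Let $f$ be entire, with $|f(0)|=1$ and $|f|\le M$ on $|z|\le2e$. For $0<\eta\le1/20$, we have $\log|f(z)|\ge-\log(C_0/\eta)\log M$ on $|z|\le1$, outside discs whose radii sum to at most $\eta$.

For $S\subseteq[n]$ with $|S|=m$, put $J_S=\det(\partial\Phi/\partial\theta_S)$. This is a trigonometric polynomial of degree at most $mq$. Let $J^*=\max_S\max_\theta|J_S(\theta)|$.

**Step 1: We may assume $J^*>0$.** The map $g$ is an almost everywhere limit of continuous maps, with respect to the law of $\Phi(\theta)$. The inequalities inside (3) are strict, so Fatou's lemma reduces the claim to continuous $g$.

For continuous $g$, replace $\Phi$ by $\Phi+\zeta(\sin\theta_1,\ldots,\sin\theta_m)$. Its minor $J_{[m]}(0)$ is a monic polynomial in $\zeta$, and is therefore nonzero for all small $\zeta\ne0$. Let $\zeta\to0$ and use Fatou's lemma again.

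**Step 2: The image is small.** We show that

$$\operatorname{vol}\Phi(\mathbb{T}^n)\le(2\pi)^m(4q+4)^nJ^*. \tag{6}$$

Let $\psi(\theta)=\sum_j(\alpha_j\sin\theta_j+\beta_j\cos\theta_j)$, and define $F:\mathbb{T}^n\times\mathbb{R}^m\to\mathbb{R}^n$ by

$$F(\theta,\lambda)=\nabla\psi(\theta)-\sum_{a=1}^m\lambda_a\nabla\Phi_a(\theta).$$

The derivative of $F$ with respect to $(\alpha,\beta)$ is always onto. By the parametric form of Sard's theorem, we can choose $(\alpha,\beta)$ so that $0$ is a regular value of $F$. Then $\Sigma=F^{-1}(0)$ is a smooth manifold of dimension $m$.

Let $t$ be a regular value of $\Phi$ in its image. The function $\psi$ attains a maximum on the compact fiber $\Phi^{-1}(t)$. Lagrange multipliers give a point $(\theta,\lambda)\in\Sigma$ with $\Phi(\theta)=t$. Since critical values have measure zero, the area formula yields

$$\operatorname{vol}\Phi(\mathbb{T}^n)\le\int_\Sigma|d\Phi_1\wedge\cdots\wedge d\Phi_m|\le J^*\sum_{|S|=m}\int_\Sigma|d\theta_S|,$$

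where $d\theta_S=\bigwedge_{j\in S}d\theta_j$.

Fix $S$ and a value of $\theta_S$. A point of $\Sigma$ above this value, at which $d\theta_S$ does not vanish on $\Sigma$, is a nondegenerate zero of $F$ in the $n$ unknowns $(\theta_{S^c},\lambda)$. Replace each remaining angle by its cosine and sine. We obtain a square system with $n-m$ quadratic equations and $n$ equations of degree at most $q+1$, and the zero remains nondegenerate. By Bézout's bound, there are at most $(2q+2)^n$ such points.

Therefore $\int_\Sigma|d\theta_S|\le(2\pi)^m(2q+2)^n$. Summing over at most $2^n$ sets $S$ proves (6).

**Step 3: One minor is usually large.** Fix $S$ and $\theta^*$ with $|J_S(\theta^*)|=J^*$. For $v$ on the boundary of $[-\pi,\pi]^n$, let

$$f(z)=J_S(\theta^*+zv)/J^*.$$

This is an exponential sum with frequencies in $[-\pi mq,\pi mq]$. It is bounded by 1 on the real line, and $|f(0)|=1$. The Phragmén–Lindelöf principle gives $|f(z)|\le e^{\pi mq|z|}$.

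Apply Cartan's estimate with $\eta=1/(20n)$. Outside a subset of $[0,1]$ of length at most $1/(10n)$,

$$\log|f(z)|\ge-2e\pi mq\log(20C_0n)\ge-Cqn.$$

The last step uses the hypothesis on $m$, and $C$ is an absolute constant.

A uniform point of $[-\pi,\pi]^n$ can be written as $zv$, where $v$ is on the boundary and $z\in[0,1]$ is independent of $v$, with density $nz^{n-1}\le n$. Consequently, the set

$$G=\{\theta:|J_S(\theta)|\ge e^{-Cqn}J^*\}$$

has probability at least $9/10$.

**Step 4: Accurate recovery is unlikely.** Write $\theta=(\theta_S,\theta')$. For $t\in\mathbb{R}^m$, let $A_t$ be the set of $\theta'$ such that $|g_i(t)-\cos\theta_i|<\gamma$ for at least $n/20$ indices $i\notin S$.

The cosine of a uniform angle lies in a given interval of length $2\gamma$ with probability at most $\frac2\pi\arcsin\sqrt\gamma\le\sqrt\gamma$. A union bound over sets of indices gives

$$\operatorname{vol}A_t\le(2\pi)^{n-m}\,2^n\gamma^{n/40}.$$

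For fixed $\theta'$, Bézout's bound shows that each $t$ has at most $(2q)^m$ nondegenerate preimages under $\theta_S\mapsto\Phi(\theta_S,\theta')$. Change variables from $\theta_S$ to $t$ on $G$, integrate over $\theta'$, and use (6):

$$\begin{aligned}
\Pr\left(\theta\in G,\ \theta'\in A_{\Phi(\theta)}\right)
&\le\frac{(2q)^me^{Cqn}}{(2\pi)^nJ^*}\int_{\Phi(\mathbb{T}^n)}\operatorname{vol}A_t\,dt\\
&\le\left(2q(8q+8)e^{Cq}\gamma^{1/40}\right)^n.
\end{aligned}$$

Choose $\gamma$, depending only on $q$, so that the base of this power is $1/20$. With probability at least $1-1/10-1/20$, the number of accurately recovered cosines is then at most $m+n/20\le n/10$. Their expected fraction is at most $3/20+1/10=1/4$, which proves (3). □
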